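# State-constrained semilinear elliptic control problems with a large sparsity parameter: uniqueness and convergence to an obstacle problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a semilinear elliptic control problem with the state constraint $|y|\le\gamma$, no control constraints, and an $L^1$ cost of weight $\kappa$. If the null control is strictly feasible, it is known to be the only solution for large $\kappa$. We determine what happens when it is infeasible, for a symmetric operator and bounded data. If the derivative of the nonlinearity is uniformly positive at $\pm\gamma$, then for large $\kappa$ there is exactly one stationary control, and it converges to the reaction force of a double obstacle problem. Both conclusions can fail without this condition. If, in addition, the operator is the Laplacian and the nonlinearity is Lipschitz in the space variable, the states converge uniformly with order $\kappa^{-2}$ and the controls converge in $L^2$ with order $\kappa^{-1/2}$. No assumption on the free boundary is needed. These orders are exact when the nonlinearity does not vanish on the contact set.

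*Mathematics Subject Classification.* Primary: 49K20, 35J61; Secondary: 35R35, 49K40.

*Key words and phrases.* Sparse controls, state constraints, obstacle problem, uniqueness, convergence rates.

## 1. Introduction

This paper concerns the dependence on $\kappa$ of the control problem

$$
(\mathrm P)\qquad \min_{u\in\mathcal U_{ad}}J(u)=F(u)+\kappa j(u),
$$

where

$$
F(u)=\frac12\int_\Omega(y_u-y_d)^2dx+\frac\nu2\int_\Omega u^2dx,\qquad j(u)=\int_\Omega|u|\,dx,
$$

$$
\mathcal U_{ad}=\{u\in L^2(\Omega):|y_u|\le\gamma\text{ in }\bar\Omega\}.
$$

The numbers $\kappa,\nu,\gamma$ are positive, $y_d\in L^\infty(\Omega)$, and the state $y_u$ solves

$$
Ay+a(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{1.1}
$$

The following assumptions hold throughout. The open set $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is bounded and has a Lipschitz boundary $\Gamma$. The operator $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ is uniformly elliptic, with $a_{ij}=a_{ji}\in L^\infty(\Omega)$. The Carathéodory function $a$ is of class $C^2$ in $y$, with $a(\cdot,0)\in L^\infty(\Omega)$ and $\partial_ya\ge0$. Both $\partial_ya$ and $\partial_y^2a$ are bounded on bounded subsets of $\Omega\times\mathbb R$.

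Further hypotheses are invoked where they are needed:

- **(H1)** There is $c_1>0$ such that $\partial_ya(x,\pm\gamma)\ge c_1$ for a.a. $x\in\Omega$.
- **(H1′)** There is $c_1>0$ such that $\partial_ya(x,s)\ge c_1$ for a.a. $x\in\Omega$ and all $|s|\le\gamma$.
- **(H2)** $A=-\Delta$, and $a$ is Lipschitz on bounded subsets of $\Omega\times\mathbb R$.

For instance, $a(x,y)=y^3-f(x)$ satisfies (H1), and $a(x,y)=e^y-f(x)$ satisfies (H1′).

Casas and Tröltzsch [9] derived optimality conditions and regularity results for (P); the case with control bounds is treated in [8]. They proved that, if the uncontrolled state satisfies the constraint strictly, then the optimal control vanishes for large $\kappa$ and the multipliers are bounded independently of $\kappa$ [9, Corollary 3.5]. Without state constraints, the vanishing of the control goes back to Stadler [14].

Often, however, a control is needed precisely because the uncontrolled state violates the constraint. What replaces the null control then, and how sparse can the optimal control be made? To our knowledge, these questions have not been studied.

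In §3 we show that the optimal controls converge as $\kappa\to\infty$. Under (H1) the limit depends on neither $y_d$ nor $\nu$. It is the reaction $u^*$ of the obstacle problem for $Ay+a(x,y)=0$ with obstacles $\pm\gamma$, whose solution we denote by $y^*$. The fact that $u^*$ minimizes $j$ is a form of the $L^1$ contraction principle of Brezis and Strauss [4]; see also [3] for a related variational formulation of the two-sided obstacle problem.

Our first main result is proved in §4. Under (H1) and for large $\kappa$, problem (P) has exactly one stationary control $\bar u$, and $J$ grows quadratically from $\bar u$ on the whole feasible set. Semilinear control problems can have several global solutions [12], and the uniqueness criterion of Ahmad Ali, Deckelnick and Hinze [1] requires a small adjoint state. Here the situation is the opposite: if $0\notin\mathcal U_{ad}$, the adjoint state and the multiplier grow like $\kappa$. An example shows that (H1) cannot be omitted.

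The second main result is in §5. Under (H1) and (H2), the optimal pair satisfies, for large $\kappa$,

$$
\|\bar y-y^*\|_{L^\infty(\Omega)}\le C\Big(\frac\nu\kappa\Big)^2,\qquad \|\bar u-u^*\|_{L^2(\Omega)}\le C\Big(\frac\nu\kappa\Big)^{1/2}. \tag{1.2}
$$

The free boundary of $y^*$ may be singular or degenerate. If $0\notin\mathcal U_{ad}$ and $a(\cdot,y^*)$ has no zero on the contact set, both exponents are exact. In that case $\{\bar u\ne0\}$ differs from the contact set by a set of measure $O(\nu/\kappa)$. Thus increasing $\kappa$ eventually stops producing sparsity.

Under (H1′) the constants in (1.2) are independent of $\nu$, and (1.2) is also an estimate of the Tikhonov error as $\nu\to0$ for a fixed large $\kappa$. The known rates for sparse problems without state constraints rest on source conditions or on assumptions about level sets of the adjoint state [13, 16]. With state constraints, control bounds and a linear equation, [11, Lemma 3.1] gives, for any $\kappa$, the order $o(\nu^{1/2})$ for the states in $L^2(\Omega)$ and no rate for the controls.

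## 2. Preliminary results

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\mathfrak a$ for the bilinear form of $A$. Differential inequalities are understood by testing with nonnegative elements of $H_0^1(\Omega)$. By $\rho_t$ we denote a standard radial mollifier supported in $\bar B_t(0)$. We set

$$
M=\|a\|_{L^\infty(\Omega\times[-\gamma,\gamma])},\qquad Y=\gamma+\|y_d\|_\infty.
$$

The set $\mathcal U_{ad}$ is not empty, since it contains $a(\cdot,0)$. The next statement collects Theorems 2.1, 3.1, 3.4, 3.8 and Corollary 3.5(4) of [9].

**Theorem 2.1.** *For some $\alpha>0$, the map $u\mapsto y_u$ sends bounded sets of $L^2(\Omega)$ to bounded sets of $H_0^1(\Omega)\cap C^{0,\alpha}(\bar\Omega)$. It sends weakly convergent sequences to sequences converging strongly in $H_0^1(\Omega)\cap C(\bar\Omega)$. Problem* (P) *has a solution.*

*Let $\bar u$ be a local solution with state $\bar y$, and put*

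$$
L=A+\partial_ya(\cdot,\bar y),\qquad K^\pm=\{\bar y=\pm\gamma\}.
$$

*Then there are $\bar\varphi\in H_0^1(\Omega)\cap L^\infty(\Omega)$, $\bar\lambda\in\partial j(\bar u)$ and a measure $\bar\mu\in\mathcal M(\Omega)\cap H^{-1}(\Omega)$ such that*

$$
L\bar\varphi=\bar y-y_d+\bar\mu,\qquad \operatorname{supp}\bar\mu^\pm\subset K^\pm,\qquad \bar\varphi+\nu\bar u+\kappa\bar\lambda=0. \tag{2.1}
$$

We call $\bar u\in\mathcal U_{ad}$ *stationary* if such a triple exists. The last identity in (2.1) gives

$$
\nu\bar u=(\bar\varphi+\kappa)^--(\bar\varphi-\kappa)^+. \tag{2.2}
$$

Since $K^+$ and $K^-$ are disjoint compact subsets of $\Omega$, multiplication by cutoff functions shows that $\bar\mu^\pm\in H^{-1}(\Omega)$.

We use Kato's inequality in the following form. Let $z,\xi\in H^1(\Omega)\cap L^\infty(\Omega)$, with $\xi\ge0$ and one of the two functions in $H_0^1(\Omega)$. Put $s_k(t)=\operatorname{Proj}_{[-1,1]}(kt)$. Then $s_k(z)\xi\in H_0^1(\Omega)$, and

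$$
\mathfrak a(|z|,\xi)\le\liminf_{k\to\infty}\mathfrak a(z,s_k(z)\xi),\qquad
\mathfrak a(z^+,\xi)\le\liminf_{k\to\infty}\mathfrak a(z,s_k(z^+)\xi). \tag{2.3}
$$

This follows by discarding the nonnegative term that contains $s_k'$.

If $w\ge0$ has a bounded Laplacian in $B_{4r}(x)$, Harnack's inequality and the interior gradient estimate [10] give

$$
\sup_{B_r(x)}|\nabla w|\le C_n\Big(\frac{w(x)}r+r\|\Delta w\|_{L^\infty(B_{4r}(x))}\Big). \tag{2.4}
$$

Now suppose that (H1) holds. Choose $\tau\in(0,\gamma/4)$ such that $\partial_ya(x,s)\ge c_1/2$ for $\gamma-3\tau\le|s|\le\gamma$, and set $c_0=c_1\tau/(4\gamma)$. For $y\in C_0(\Omega)$ with $|y|\le\gamma$, define $b_y=c_0\chi_{\{|y|>\gamma-2\tau\}}$. Then

$$
\partial_ya(x,y(x))\ge b_y(x),\qquad |a(x,y(x))-a(x,t)|\ge b_y(x)|y(x)-t|\quad\forall\,|t|\le\gamma. \tag{2.5}
$$

**Lemma 2.2.** *Assume* (H1)*, and let $\mathcal Y$ be a relatively compact subset of $\{y\in C_0(\Omega):|y|\le\gamma\}$. There is $\theta>0$ such that, for every $y\in\mathcal Y$, some $h\in H^1(\Omega)$ satisfies*

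$$
\tfrac12\le h\le1,\qquad h=1\ \text{ in }\{|y|>\gamma-\tau\},\qquad Ah+b_yh\ge\theta. \tag{2.6}
$$

*Proof.* By compactness, it suffices to treat the functions $y$ with $\|y-\hat y\|_\infty<\tau/4$ for one fixed $\hat y\in C_0(\Omega)$. Put

$$
E=\{|\hat y|\ge\gamma-5\tau/4\},\qquad O=\{|\hat y|>\gamma-7\tau/4\},\qquad b=c_0\chi_O.
$$

Then $\{|y|>\gamma-\tau\}\subset E\subset O$ and $b\le b_y$.

Let $p$ minimize $\mathfrak a(p,p)+\int_\Omega bp^2dx$ among the elements of $H_0^1(\Omega)$ with $p\ge1$ a.e. in $E$. We have $0\le p\le1$ and $(A+b)p\ge0$, with equality in $\Omega\setminus E$. In particular, $p$ is continuous in $\bar\Omega\setminus E$.

Suppose that $p=1$ at a point of $\Omega\setminus E$. By the strong maximum principle, $p\equiv1$ in the corresponding component $\omega$. The equation forces $\omega\cap O=\emptyset$. Hence $\partial\omega\subset\Gamma$, which contradicts $p|_\Gamma=0$. Therefore $\max_{\bar\Omega\setminus O}p<1$.

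Let $\psi\in H_0^1(\Omega)$ solve $(A+b)\psi=1$; it is bounded and nonnegative. Take $\theta\in(0,c_0/2]$ so small that $g=p+2\theta\psi<1$ outside $O$. The second inequality in (2.3), with $z=1-g$, gives

$$
(A+b)\min\{1,g\}\ge2\theta\chi_{\{g<1\}}+b\chi_{\{g\ge1\}}\ge2\theta.
$$

The function $h=\frac12(1+\min\{1,g\})$ satisfies (2.6). $\square$

Under (H1′) the lemma is not needed. In that case we take $b_y\equiv c_1$, $h\equiv1$ and $\theta=c_1$, and (2.5)–(2.6) hold for every feasible state.

## 3. Controls of least $L^1$ norm and the limit of the optimal controls

We first introduce the obstacle problem. The penalization and the $L^1$ argument in the next proof are classical, cf. [4]. We give them because we need a weighted inequality.

**Theorem 3.1.** *There is a unique $u^*\in\mathcal U_{ad}$ whose state $y^*$ satisfies*

$$
u^*\le0\ \text{ a.e. in }\{y^*>-\gamma\},\qquad u^*\ge0\ \text{ a.e. in }\{y^*<\gamma\}. \tag{3.1}
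$$

*Moreover, $\|u^*\|_\infty\le M$, and the following statements hold for every $u\in\mathcal U_{ad}$.*

1. *For every nonnegative $h\in H^1(\Omega)\cap L^\infty(\Omega)$,*
$$
\mathfrak a(|y_u-y^*|,h)+\int_\Omega h\big(|a(x,y_u)-a(x,y^*)|+|u^*|\big)dx\le\int_\Omega h|u|\,dx. \tag{3.2}
$$
2. *Let $\eta\ge0$. If $\gamma-y_u\le\eta$ a.e. in $\{u<0\}$ and $\gamma+y_u\le\eta$ a.e. in $\{u>0\}$, then $\|y_u-y^*\|_\infty\le\eta$.*

*Proof.* Put $\pi(s)=(s-\gamma)^+-(s+\gamma)^-$. Let $y_k\in H_0^1(\Omega)\cap C(\bar\Omega)$ solve

$$
Ay_k+a(x,y_k)+k\pi(y_k)=0; \tag{3.3}
$$

see [15, §4.2]. Thus $y_k$ is the state of $u_k=-k\pi(y_k)$. Testing with $(k\pi(y_k)-M)^+$ and $(k\pi(y_k)+M)^-$ gives $|u_k|\le M$. Along a subsequence, $u_k\rightharpoonup u^*$ in $L^2(\Omega)$ and $y_k\to y^*$ in $H_0^1(\Omega)\cap C(\bar\Omega)$. It follows that $|y^*|\le\gamma$ and that (3.1) holds.

Since $\pi(y_u)=0$, the difference $z=y_u-y_k$ satisfies

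$$
Az+[a(x,y_u)-a(x,y_k)]+k[\pi(y_u)-\pi(y_k)]=u.
$$

Both brackets have the sign of $z$ and vanish where $z=0$. The last term on the left equals $u_k$. Hence (2.3) gives (3.2) with $(y_k,u_k)$ in place of $(y^*,u^*)$. Letting $k\to\infty$ proves (1).

For (2), consider the set $\{y^*-y_u>\eta\}$. There $y_u<\gamma-\eta$ and $y^*>-\gamma$, so $u^*\le0\le u$. Testing the difference of the state equations with $(y^*-y_u-\eta)^+$ shows that this function vanishes. The opposite bound is obtained in the same way. The case $\eta=0$ gives the uniqueness of $u^*$. $\square$

Conditions (3.1) say that $y^*$ solves the double obstacle problem. Its reaction $u^*$ vanishes outside the contact set $K^*=\{|y^*|=\gamma\}$, and $u^*=0$ if and only if $0\in\mathcal U_{ad}$.

**Theorem 3.2.** *The set $\mathcal S$ of minimizers of $j$ in $\mathcal U_{ad}$ is convex and contains $u^*$. The functional $F$ has a unique minimizer $u_\infty$ in $\mathcal S$. For fixed $\nu$, any global solutions $u_\kappa$ of* (P) *converge to $u_\infty$ in $L^2(\Omega)$ as $\kappa\to\infty$.*

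*If* (H1) *holds, there is $\theta>0$ such that*

$$
j(u)\ge j(u^*)+\theta\|y_u-y^*\|_1\qquad\forall u\in\mathcal U_{ad}. \tag{3.4}
$$

*In particular, $u_\infty=u^*$ in this case.*

*Proof.* With $h=1$, inequality (3.2) shows that $u^*\in\mathcal S$ and that $a(\cdot,y_u)=a(\cdot,y^*)$ for all $u\in\mathcal S$. The level sets of $a(x,\cdot)$ are intervals. Therefore a convex combination of two elements of $\mathcal S$ has the corresponding combination of their states as its state. It follows that $\mathcal S$ is convex and that $F$ is strictly convex on it. Since $\mathcal S$ is weakly sequentially closed, $u_\infty$ exists and is unique.

From $J(u_\kappa)\le J(u_\infty)$ we obtain

$$
F(u_\kappa)\le F(u_\infty),\qquad 0\le j(u_\kappa)-j(u^*)\le F(u_\infty)/\kappa.
$$

Thus $(u_\kappa)$ is bounded in $L^2(\Omega)$, and its only weak limit point is $u_\infty$. The first inequality then gives $\limsup\|u_\kappa\|_2\le\|u_\infty\|_2$, so the convergence is strong.

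Finally, assume (H1) and take $h$ as in (2.6) for $y^*$. Then $h=1$ on $K^*$. With $z=y_u-y^*$, relations (2.5) and (3.2) yield

$$
\theta\|z\|_1\le\mathfrak a(|z|,h)+\int_\Omega b_{y^*}h|z|\,dx\le j(u)-j(u^*).\qquad\square
$$

Under (H1), inequality (3.4) implies

$$
J(u)-J(u^*)\ge(\kappa\theta-Y)\|y_u-y^*\|_1+\frac\nu2\big(\|u\|_2^2-\|u^*\|_2^2\big)\qquad\forall u\in\mathcal U_{ad}. \tag{3.5}
$$

In particular, $u^*$ is the only solution of the problem with $\nu=0$ as soon as $\kappa>Y/\theta$.

## 4. Estimates for stationary controls and uniqueness

We start with a comparison principle for the adjoint state. The use of the maximum principle at a contact point comes from [7] and [9, Theorem 3.8]. The point of the present version is that the bound does not involve the multiplier.

**Lemma 4.1.** *Let $\bar u$ be stationary. Let $S\in H^1(\Omega)$ be nonnegative and continuous near $K^+$. Suppose that $LS\ge Y$ and*

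$$
S(x_0)\ge\kappa+\nu\operatorname*{ess\,lim\,sup}_{x\to x_0}\big(-a(x,\bar y(x))\big)\qquad\forall x_0\in K^+.
$$

*Then $\bar\varphi\le S$ a.e. in $\Omega$.*

*Proof.* Fix $x_0\in K^+$. Put $\ell_r=\operatorname{ess\,inf}_{B_r(x_0)}\bar\varphi$ and $\ell=\lim_{r\to0}\ell_r$. We claim that $\ell\le S(x_0)$. Otherwise, in a small ball around $x_0$,

$$
\nu A\bar y=-\bar\varphi-\kappa\bar\lambda-\nu a(x,\bar y)<0\quad\text{a.e.}
$$

Since $\bar y$ has a maximum at $x_0$, it is constant in this ball by [10, Theorem 8.19]. This contradicts $A\bar y<0$.

Near $x_0$ we have $\bar\mu\ge0$, so $A\bar\varphi$ is bounded below by a constant. The weak Harnack inequality [10, Theorem 8.18] gives

$$
r^{-n}\int_{B_{2r}(x_0)}(\bar\varphi-\ell_{4r})\,dx\le C(\ell_r-\ell_{4r}+r^2)\to0.
$$

Consequently, the mean values of $\xi=(\bar\varphi-S)^+\in H_0^1(\Omega)\cap L^\infty(\Omega)$ over $B_r(x_0)$ tend to zero, for every $x_0\in K^+$.

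Take $\zeta\in C_c^\infty(\Omega)$ equal to one near $K^+$. By dominated convergence,

$$
\langle\bar\mu^+,\xi\rangle=\lim_{t\to0}\int_{K^+}\rho_t*(\zeta\xi)\,d\bar\mu^+=0.
$$

Testing $L(\bar\varphi-S)\le\bar\mu^+$ with $\xi$ now gives $\xi=0$. $\square$

The corresponding bound for $-\bar\varphi$ follows by changing the signs of all variables and replacing $a(x,s)$ by $-a(x,-s)$.

Let $\psi_0\in H_0^1(\Omega)$ solve $A\psi_0=1$. The choice $S=\kappa+\nu M+Y\psi_0$ and (2.2) show that

$$
\|\bar u\|_\infty\le M+Y\|\psi_0\|_\infty/\nu.
$$

For fixed $\nu$, the states of all stationary controls, for all $\kappa>0$, therefore form a relatively compact set in $C_0(\Omega)$. Under (H1) we apply Lemma 2.2 to this set together with $y^*$, and we fix the resulting $\theta$. From now on, $h$ is the function associated with $\bar y$.

**Convention.** We put $\varepsilon=\nu/\kappa$. "For large $\kappa$" means "for $\kappa\ge\kappa_0(1+\nu)$". The positive constants $\kappa_0,c,C$ are independent of $\kappa$ and of the stationary control, and they depend on $\nu$ only through $\theta$. Under (H1′) they are thus independent of $\nu$.

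**Theorem 4.2.** *Assume* (H1)*. For large $\kappa$, every stationary control has the following properties.*

1. *$\|\bar u\|_\infty\le M$.*
2. *$\gamma-\bar y\le C\varepsilon$ a.e. in $\{\bar u<0\}$ and $\gamma+\bar y\le C\varepsilon$ a.e. in $\{\bar u>0\}$. Hence $\|\bar y-y^*\|_\infty\le C\varepsilon$.*
3. *$\|\bar\varphi\|_\infty+\|\bar\mu\|_{\mathcal M(\Omega)}\le C\kappa$ and $\|\nabla\bar u\|_2^2\le C/\varepsilon$.*
4. *If $0\notin\mathcal U_{ad}$, then*
$$
|\{\bar u\ne0\}|\ge j(u^*)/M>0,\qquad \|\bar\varphi\|_1\ge c\kappa,\qquad \|\bar\mu\|_{\mathcal M(\Omega)}\ge c\kappa.
$$

*Proof.* Let $\kappa\theta\ge2Y$. Lemma 4.1 with $S=\kappa h+\nu M$ gives $|\bar\varphi|\le\kappa h+\nu M$, and (1) follows from (2.2).

Thus $\|L(\gamma\mp\bar y)\|_\infty\le C$. Choose $\beta>0$ with $\beta C\le\theta/2$ and $4\gamma\beta\le1$. A second application of the lemma yields

$$
\pm\bar\varphi\le\kappa h+\nu M-\beta\kappa(\gamma\mp\bar y). \tag{4.1}
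$$

Where $\bar u<0$ we have $\bar\varphi>\kappa$, so $\gamma-\bar y\le M\varepsilon/\beta$. The other sign is analogous. Theorem 3.1(2) completes the proof of (2).

Testing the adjoint equation with $\bar y$ and with $-\bar u$, and using (2.2), we get

$$
\gamma\|\bar\mu\|_{\mathcal M(\Omega)}=\int_\Omega\big[\bar\varphi L\bar y-(\bar y-y_d)\bar y\big]dx\le C\kappa,
$$

$$
\nu\,\mathfrak a(\bar u,\bar u)\le M\big(Y|\Omega|+\|\bar\mu\|_{\mathcal M(\Omega)}\big).
$$

This proves (3).

Finally, $j(u^*)\le j(\bar u)\le M|\{\bar u\ne0\}|$, and $|\bar\varphi|>\kappa$ where $\bar u\ne0$. Testing the adjoint equation with the solution $\xi\in H_0^1(\Omega)$ of $L\xi=\operatorname{sign}\bar\varphi$ gives $\|\bar\varphi\|_1\le C(1+\|\bar\mu\|_{\mathcal M(\Omega)})$. These facts imply (4). $\square$

**Theorem 4.3.** *Assume* (H1)*. For large $\kappa$, problem* (P) *has exactly one stationary control $\bar u$, and*

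$$
J(u)\ge J(\bar u)+\frac\nu4\|u-\bar u\|_2^2\qquad\forall u\in\mathcal U_{ad}. \tag{4.2}
$$

*Proof.* Let $\bar u$ be stationary and let $u\in\mathcal U_{ad}$. Put

$$
v=u-\bar u,\qquad z=y_u-\bar y,\qquad R=a(x,y_u)-a(x,\bar y)-\partial_ya(x,\bar y)z.
$$

Then $Lz=v-R$ and $|R|\le Cz^2$. As in [1], we expand the cost exactly. Since $\pm z\le0$ on $K^\pm$, system (2.1) gives

$$
J(u)-J(\bar u)=\frac12\|z\|_2^2+\frac\nu2\|v\|_2^2+D-\int_\Omega\bar\varphi R\,dx, \tag{4.3}
$$

where

$$
D=\kappa\int_\Omega(|u|-\bar\lambda u)\,dx+\int_\Omega|z|\,d|\bar\mu|\ge0.
$$

The last term of (4.3) is bounded by $C\kappa\|z\|_2^2$. We shall absorb it with the help of $D$.

*Step 1. There is $\delta_0>0$ such that*

$$
\kappa\|z\|_1\le C(D+\nu\|v\|_2)\qquad\text{if }\|z\|_\infty\le\delta_0. \tag{4.4}
$$

The function $Q=\kappa h+\nu M-|\bar\varphi|$ satisfies $0\le Q\le C\kappa$. Let $\mathfrak b$ be the bilinear form of $L$. From (2.3) and (2.6),

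$$
\begin{aligned}
\mathfrak b(|z|,Q)&\le\int_\Omega Q(|v|+|R|)\,dx,\\
\mathfrak b(|\bar\varphi|,|z|)&\le Y\|z\|_1+\int_\Omega|z|\,d|\bar\mu|,\\
\mathfrak b(\kappa h+\nu M,|z|)&\ge\kappa\theta\|z\|_1.
\end{aligned}
$$

By symmetry of $\mathfrak b$, the first two left-hand sides add up to the third.

Where $|\bar\varphi|<\kappa$, we have $v=u$ and $\kappa\bar\lambda=-\bar\varphi$. Hence, a.e. in $\Omega$,

$$
Q|v|\le(\kappa-|\bar\varphi|)^+|v|+\nu M|v|\le\kappa(|u|-\bar\lambda u)+\nu M|v|.
$$

Altogether,

$$
(\kappa\theta-Y)\|z\|_1\le D+\nu M\|v\|_1+C\kappa\|z\|_\infty\|z\|_1,
$$

which implies (4.4).

*Step 2. There is $\delta>0$ such that the inequality in (4.2) holds whenever $\|z\|_\infty\le\delta$.*

By the mean value theorem, $z$ solves a linear equation with right-hand side $v$ and a bounded nonnegative potential. Thus $\|z\|_{C^{0,\alpha}(\bar\Omega)}\le C\|v\|_2$. For every $\sigma>0$, Ehrling's lemma gives

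$$
\|z\|_\infty\le\sigma\|v\|_2+C_\sigma\|z\|_1. \tag{4.5}
$$

Let $\|z\|_\infty\le\delta\le\delta_0$. By (4.4), (4.5) and Young's inequality,

$$
\kappa\|z\|_2^2\le C\|z\|_\infty(D+\nu\|v\|_2)\le C\delta D+C\sigma\nu\|v\|_2^2+C'_\sigma\nu\|z\|_2^2.
$$

We first choose $\delta$ and $\sigma$ small, and then $\kappa_0\ge2C'_\sigma$. This gives

$$
\Big|\int_\Omega\bar\varphi R\,dx\Big|\le D+\frac\nu4\|v\|_2^2,
$$

and the claim follows from (4.3).

*Step 3. Uniqueness.* By Theorem 4.2(2), the states of two stationary controls differ by at most $\delta$ for large $\kappa$. We apply Step 2 at each of the two controls and add the inequalities. This shows that they coincide. By Theorem 2.1, a stationary control exists and it is the global solution.

*Step 4. Global growth.* Suppose that (4.2) fails for some $u$. Since $J(\bar u)\le J(u^*)$,

$$
J(u)-J(u^*)\le\frac\nu4\|u-\bar u\|_2^2\le\frac{3\nu}8\|u\|_2^2+\frac{3\nu}4\|\bar u\|_2^2.
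$$

Together with (3.5), this gives $\|u\|_2\le C$ and $\|y_u-y^*\|_1\le C\varepsilon$. Hence $\|v\|_2\le C$ and $\|z\|_1\le C\varepsilon$. For large $\kappa$, inequality (4.5) with a small $\sigma$ yields $\|z\|_\infty\le\delta$. This contradicts Step 2. $\square$

**Example 4.4.** Without (H1), both the identity $u_\infty=u^*$ and the uniqueness statement can fail.

Let $\Omega$ be the unit ball, $A=-\Delta$, $y_d=0$ and $a\equiv-f_0$, with a constant $f_0>2n\gamma$. The obstacle problem is radial, $K^*$ is a closed ball of positive radius on which $y^*=\gamma$, and $u^*=-f_0\chi_{K^*}$. Take a nonzero $z\le0$ in $C_c^\infty(\operatorname{int}K^*)$. For small $t>0$, the control $u^*-t\Delta z$ belongs to $\mathcal S$, and

$$
\frac d{dt}F(u^*-t\Delta z)\Big|_{t=0}=\gamma\int_\Omega z\,dx<0.
$$

Thus $u_\infty\ne u^*$.

The state $y_\infty$ of $u_\infty$ is not identically $\gamma$ on $K^*$. Otherwise $u_\infty=u^*$ on $K^*$, and $j(u_\infty)=j(u^*)$ would give equality everywhere. Choose a ball $B\subset K^*$ and $\delta>0$ with $y_\infty<\gamma-2\delta$ in $B$. Define

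$$
\tilde a(x,s)=-f_0+\zeta(x)g(s).
$$

Here $\zeta\in C_c^\infty(B)$ is nonzero with $0\le\zeta\le1$. The function $g$ is smooth and nondecreasing, vanishes for $s\le\gamma-\delta$, and satisfies $g(\gamma)=f_0$.

For large $\kappa$, the solution $u_\kappa$ of the original problem and all controls close to it have the same states for $a$ and for $\tilde a$. Hence $u_\kappa$ is a local solution of the modified problem. For that problem, the control $u^*+f_0\zeta$ has the feasible state $y^*$, and

$$
j(u^*+f_0\zeta)<j(u^*)\le j(u_\kappa).
$$

So $u_\kappa$ is not a global solution when $\kappa$ is large. The modified problem therefore has at least two local solutions for every sufficiently large $\kappa$.

## 5. Sharp convergence rates

In this section $\bar u$ is the solution given by Theorem 4.3. Under (H2), the order in Theorem 4.2(2) doubles.

**Theorem 5.1.** *Assume* (H1) *and* (H2)*. For large $\kappa$,*

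$$
\gamma-\bar y\le C\varepsilon^2\ \text{ a.e. in }\{\bar u<0\},\qquad \gamma+\bar y\le C\varepsilon^2\ \text{ a.e. in }\{\bar u>0\}. \tag{5.1}
$$

*Consequently, $\|\bar y-y^*\|_\infty\le C\varepsilon^2$.*

The proof compares the gradient of the state with a function built from the adjoint state. If the control acted too far from the bound, this comparison would force a rescaled state to grow at most linearly, whereas its equation forces quadratic growth.

*Proof.* By symmetry and Theorem 3.1(2), it suffices to prove the first inequality in (5.1). Put $w=\gamma-\bar y\ge0$ and $U=\{w<\tau\}$. By Theorem 4.2(2), for large $\kappa$ we have $\bar u\le0$ in $U$ and $\bar u\ge0$ outside $U$. We may assume that $U\ne\emptyset$.

*Step 1. A reformulation of the optimality system.* By Theorem 4.2(1), the states are uniformly Hölder continuous and $|\Delta w|\le2M$. Hence $U$ lies in a fixed compact subset of $\Omega$, on which $w$ is uniformly Lipschitz. There is also a fixed $r_0>0$ such that $B_{r_0}(x)\subset U$ whenever $w(x)\le\tau/2$.

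Extend $-a(\cdot,\bar y)|_U$ to a function $f$ on $\mathbb R^n$ with $|f|\le M$ and with a uniform Lipschitz constant $C_f$. Set

$$
f_\varepsilon=\rho_{N\varepsilon}*f+C_fN\varepsilon,\qquad q=h+\varepsilon f_\varepsilon-\bar\varphi/\kappa.
$$

Since $|\Delta f_\varepsilon|\le C/(N\varepsilon)$, we can fix $N$ such that, for large $\kappa$,

$$
f\le f_\varepsilon\le f+C\varepsilon,\qquad |L(\varepsilon f_\varepsilon)|\le\theta/4.
$$

Lemma 4.1 applies to $S=\kappa(h+\varepsilon f_\varepsilon)$. Together with (4.1), it gives

$$
0\le q\le C,\qquad q\ge\beta w-2M\varepsilon. \tag{5.2}
$$

In $\{0<w<\tau\}$ we have $h=1$ and $\bar\mu=0$. Therefore $q$ is of class $C^1$ there and, for large $\kappa$,

$$
Lq\ge\theta/2,\qquad |\Delta q|\le C\qquad\text{in }\{0<w<\tau\}. \tag{5.3}
$$

Finally, (2.2) and the state equation give

$$
\bar u=-(f_\varepsilon-q/\varepsilon)^+,\qquad \Delta w=\min\{f,\ q/\varepsilon+f-f_\varepsilon\}\qquad\text{in }U. \tag{5.4}
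$$

Consider the open set $Z=\{0<w<\tau,\ q<\varepsilon f_\varepsilon\}$. Up to a null set, $\{\bar u<0\}\subset Z\cup K^+$. We may thus assume that $Z\ne\emptyset$, and we have to prove that

$$
\eta:=\sup_Zw\le C\varepsilon^2.
$$

We already know that $0<\eta\le C\varepsilon$. Choose $x_0\in\bar Z$ with $w(x_0)=\eta$. Then $0\le q(x_0)\le\varepsilon f_\varepsilon(x_0)$. Define $m\in[\varepsilon,C]$ and $r>0$ by

$$
m=f_\varepsilon(x_0)+\varepsilon,\qquad r^2(m+r)=\eta.
$$

It is enough to show that $r\le C\varepsilon$. For large $\kappa$ we have $\eta<\tau/4$ and $4r\le r_0$.

*Step 2. A lower bound for $q(x_0)$.* From (5.4) and $q\ge0$,

$$
|\Delta w(x)|\le|f(x)|+C\varepsilon\le C(m+|x-x_0|)\qquad\text{in }U. \tag{5.5}
$$

Hence (2.4) gives

$$
\sup_{B_r(x)}|\nabla w|\le C\Big(\frac\eta r+r|x-x_0|\Big)\le C\Big(\frac\eta r+|x-x_0|^2\Big)\qquad\text{if }w(x)\le\eta. \tag{5.6}
$$

Taking $x=x_0$, we see that $w>0$ in $B_{\sigma r}(x_0)$ for a fixed $\sigma\in(0,1)$. In this ball we compare $q$ with a small fixed multiple of $\sigma^2r^2-|x-x_0|^2$, using (5.3). The result is

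$$
cr^2\le q(x_0)\le\varepsilon m. \tag{5.7}
$$

*Step 3. A gradient estimate.* Let $V=\{\eta<w<\tau/2\}$. This set does not meet $Z$, so $\Delta w=f$ in $V$. For a unit vector $e$, put

$$
g=\partial_ew-C_1\big(\eta/r+|x-x_0|^2\big).
$$

By (5.6), we can fix $C_1$ so that $g\le0$ on $\{w=\eta\}$. On $\{w=\tau/2\}$ we have $g\le C$, while $q\ge\beta\tau/4$ by (5.2) for large $\kappa$. Since $f$ is Lipschitz, $Lg\le C$ in $V$. By (5.3) and the maximum principle, $g\le C_2q$ in $V$ for a fixed $C_2$. As $e$ is arbitrary,

$$
|\nabla w|\le C\big(q+\eta/r+|x-x_0|^2\big)\qquad\text{in }V. \tag{5.8}
$$

*Step 4. Rescaling.* Suppose that $r/\varepsilon\to\infty$ along a sequence of parameters covered by our convention. We omit the index. By (5.7), $r/m\le C\varepsilon/r\to0$. Consequently,

$$
r\to0,\qquad \varepsilon/m\to0,\qquad \eta/(mr^2)\to1.
$$

Also, $f(x_0+rX)/m$ and $f_\varepsilon(x_0+rX)/m$ tend to $1$ locally uniformly in $X\in\mathbb R^n$.

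By (5.4), $\Delta w$ is continuous near $x_0$. By (5.7), eventually

$$
\Delta w(x_0)\ge\min\{m-C\varepsilon,\ cr^2/\varepsilon-C\varepsilon\}>0.
$$

So $x_0$ is not a local maximum point of $w$, and hence $x_0\notin Z$. This means that $q(x_0)=\varepsilon f_\varepsilon(x_0)=\varepsilon(m-\varepsilon)$.

For $|X|<r_0/r$, define

$$
W(X)=\frac{w(x_0+rX)}\eta,\qquad P(X)=\frac{q(x_0+rX)}{\varepsilon m}.
$$

These functions are nonnegative, $W(0)=1$ and $P(0)\to1$. By (5.5), $\Delta W$ is locally uniformly bounded. Harnack's inequality and interior estimates give a subsequence with $W\to W_\infty$ in $C^1_{loc}(\mathbb R^n)$.

Let $O$ be the component of $\{W_\infty>0\}$ containing the origin. On compact subsets of $O$, (5.3) and (5.7) eventually give

$$
|\Delta P|\le Cr^2/(\varepsilon m)\le C.
$$

By Harnack's inequality again, we may assume that $P\to P_\infty$ in $C^1_{loc}(O)$. Passing to the limit in (5.4), we obtain

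$$
\Delta W_\infty=\min\{1,P_\infty\}\ \text{ in }O,\qquad W_\infty(0)=P_\infty(0)=1.
$$

In particular, the origin is not a local maximum point of $W_\infty$. The open set $O_1=O\cap\{W_\infty>1\}$ is therefore not empty, and $W_\infty=1$ on $\partial O_1$.

*Step 5. Conclusion.* Compact subsets of $O_1$ eventually correspond to subsets of $V$. Hence $\Delta W_\infty=1$ in $O_1$. On such subsets, (5.8) gives

$$
|\nabla W|\le C\Big(\frac\varepsilon rP+1+\frac rm|X|^2\Big).
$$

Thus $|\nabla W_\infty|\le C$ throughout $O_1$. It follows that $(W_\infty-1)\chi_{O_1}$ is Lipschitz on $\mathbb R^n$, so it grows at most linearly.

We finish with the nondegeneracy argument of obstacle problems, cf. [6]. Fix $X_1\in O_1$. The function

$$
W_\infty(X)-1-\frac{|X-X_1|^2}{4n}
$$

is positive at $X_1$, nonpositive on $\partial O_1$, and negative for large $|X|$ in $O_1$. It therefore attains a maximum inside $O_1$. This is impossible, because its Laplacian equals $1/2$ there. Hence $r\le C\varepsilon$. $\square$

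The last theorem gives the rate for the controls, the lower bounds, and the behavior of the support.

**Theorem 5.2.** *Assume* (H1) *and* (H2)*. For large $\kappa$,*

$$
\|\bar u-u^*\|_2\le C\varepsilon^{1/2}. \tag{5.9}
$$

*Suppose in addition that $0\notin\mathcal U_{ad}$ and that $a(x,y^*(x))\ne0$ for all $x\in K^*$. Then, for large $\kappa$,*

$$
\|\bar u-u^*\|_2\ge c\,\varepsilon^{1/2},\qquad \|\bar y-y^*\|_\infty\ge c\,\varepsilon^2, \tag{5.10}
$$

$$
\big|\{\bar u\ne0\}\,\triangle\,K^*\big|\le C\varepsilon. \tag{5.11}
$$

*Proof.* We first recall why $u^*$ has bounded variation, a property that goes back to Brezis and Kinderlehrer [2]. The solutions of (3.3) belong to $W^{3,p}_{loc}(\Omega)$ for all $p<\infty$, and they are uniformly Lipschitz on compact sets. We differentiate (3.3) and apply Kato's inequality. For $0\le\zeta\in C_c^\infty(\Omega)$, this gives

$$
\int_\Omega\zeta|\partial_iu_k|\,dx\le\int_\Omega\Big(\zeta\,\big|\partial_i[a(\cdot,y_k)]\big|+|\partial_iy_k||\Delta\zeta|\Big)dx\le C_\zeta.
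$$

Since $u^*$ has compact support in $\Omega$, its extension by zero belongs to $BV(\mathbb R^n)$.

For small $t$, the function $v_t=\rho_t*u^*\in C_c^\infty(\Omega)$ therefore satisfies

$$
\|v_t-u^*\|_1\le Ct,\qquad \|D^kv_t\|_1\le Ct^{1-k},\qquad \|D^kv_t\|_\infty\le Ct^{-k}\qquad(1\le k\le4). \tag{5.12}
$$

The state equations give

$$
\Big|\int_\Omega\xi(u^*-\bar u)\,dx\Big|\le C\big(\|\Delta\xi\|_1+\|\xi\|_1\big)\|\bar y-y^*\|_\infty\qquad\forall\xi\in C_c^\infty(\Omega). \tag{5.13}
$$

*Proof of (5.9).* By (3.5) and the optimality of $\bar u$, we have $\|\bar u\|_2\le\|u^*\|_2$. Using (5.12), (5.13) and Theorem 5.1, we obtain

$$
\|\bar u-u^*\|_2^2\le2\int_\Omega u^*(u^*-\bar u)\,dx\le4M\|u^*-v_\varepsilon\|_1+\frac C\varepsilon\|\bar y-y^*\|_\infty\le C\varepsilon.
$$

*Proof of (5.10).* Since $y^*\in H^2_{loc}(\Omega)$, we have $u^*=a(\cdot,y^*)\chi_{K^*}$ a.e. The additional assumptions give $|K^*|>0$ and $|a(\cdot,y^*)|\ge3d$ on $K^*$ for some $d>0$.

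The functions $T_t=\operatorname{Proj}_{[0,d]}(|v_t|-d)\in H_0^1(\Omega)$ converge to $d\chi_{K^*}$ in $L^1(\Omega)$ as $t\to0$. Their gradients vanish outside $\{d<|v_t|<2d\}$. On this set $|v_t-u^*|\ge d$, so its measure is at most $Ct$. For small $t$, the Poincaré and Cauchy–Schwarz inequalities give

$$
c\le\|\nabla T_t\|_1\le Ct^{1/2}\|\nabla v_t\|_2.
$$

By Theorem 4.2(3), we can take $t=\sigma\varepsilon$, with a small fixed $\sigma>0$, so that $\|\nabla\bar u\|_2\le\frac12\|\nabla v_t\|_2$. For $\xi=-\Delta(\rho_t*v_t)$, integration by parts yields

$$
\int_\Omega\xi(u^*-\bar u)\,dx\ge\|\nabla v_t\|_2^2-\|\nabla v_t\|_2\|\nabla\bar u\|_2\ge\frac ct.
$$

By (5.12), $\|\xi\|_2\le Ct^{-3/2}$ and $\|\Delta\xi\|_1+\|\xi\|_1\le Ct^{-3}$. The Cauchy–Schwarz inequality now gives the first bound in (5.10), and (5.13) gives the second.

*Proof of (5.11).* First,

$$
|K^*\cap\{\bar u=0\}|\le(3d)^{-2}\|\bar u-u^*\|_2^2\le C\varepsilon.
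$$

By Theorem 5.1, the set $\{\bar u\ne0\}\setminus K^*$ is contained, up to a null set, in

$$
G=\{0<\gamma-|y^*|\le C\varepsilon^2\}.
$$

We estimate $|G|$ by Caffarelli's argument [5]. For small $\varepsilon$, continuity gives $|\Delta y^*|=|a(\cdot,y^*)|\ge d$ in $G$. By (2.4) with $r=\varepsilon$, there is a fixed $C_3$ such that $|\nabla y^*|<t:=C_3\varepsilon$ in $G$.

The distribution $\Delta\partial_iy^*=\partial_i[a(\cdot,y^*)-u^*]$ is a locally finite measure. Test it with $\zeta\operatorname{Proj}_{[-t,t]}(\partial_iy^*)$, where $0\le\zeta\in C_c^\infty(\Omega)$ equals one on $\{|y^*|\ge\gamma/2\}$. This gives $\int_G|\nabla\partial_iy^*|^2dx\le Ct$. Therefore

$$
d^2|G|\le n\int_G|D^2y^*|^2dx\le C\varepsilon.\qquad\square
$$
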